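\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Permanents and factorial rates in optimal investment with Gaussian or
autoregressive prices and power shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a factor $C^T$, the minimal $p$th moment of the shortfall below a target in every frictionless
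discrete-time market with one risky asset whose price is a nondegenerate Gaussian process. Here $T$ is the horizon,
$0\leq p<\infty$, and $C$ is an absolute constant. The answer is expressed by an $\alpha$-permanent built from the
precision matrix of the price increments. The known formula for exponential utility is the endpoint $\alpha=0$.
For centred stationary Gaussian increments with spectral density $f$, $\log f$ integrable, it follows that the shortfall decays
superexponentially if and only if $\essinf f=0$. For sampled fractional Brownian motion this happens exactly when
$H<1/2$, at the rate $(T!)^{H-1/2}e^{O(T)}$. For autoregressions with nonnegative power-law coefficients of mean
reversion and a positive, symmetric, log-concave noise density we find the rate up to a factor $e^{o(T)}$.
In the mean-reverting first order model it is $(c+o(1))^T/T!$ with an explicit $c$, whereas exponential utility
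leads to $\sqrt{T!}$ in place of $T!$.
\end{abstract}

\textbf{MSC (2020):} Primary 91G10; Secondary 93E20, 60G15, 15A15.

\smallskip

\textbf{Keywords:} shortfall risk; asymptotic arbitrage; memory; Gaussian process; permanent

\section{Introduction}

If the increments of a price are independent and centred, a risk-averse investor gains nothing by trading.
Once past increments help to forecast future ones, gains become possible, and one would like to read off their size from
the dependence structure of the price.

De\'ak and R\'asonyi \cite{dr} asked for such a link between memory and attainable utility and worked out a first
example. For the process
\begin{equation}\label{ar1}
X_t-X_{t-1}=\beta X_{t-1}+\varepsilon_t,\qquad X_0=z,
\end{equation}
with i.i.d.\ $N(0,\sigma^2)$ noise, they showed that the maximal expected exponential utility at time $T$ is
\begin{equation}\label{drformula}
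-e^{-\beta^2z^2T/(2\sigma^2)}\prod_{j=0}^{T-1}(1+\beta^2j)^{-1/2}.
\end{equation}
For $\beta\neq0$ this approaches $0$ like $1/\sqrt{T!}$, up to exponential factors. That is much faster than the
geometric rates studied in the theory of asymptotic arbitrage \cite{fs,martin}. Which property of the memory produces
a factorial, and what are the rates for other preferences, or for the probability of failure?

For exponential utility, Dolinsky and Zuk \cite{dz} extended \eqref{drformula} to all nondegenerate Gaussian prices. Their formula
involves the product of the diagonal entries of the precision matrix. Dolinsky \cite{dol} deduced that for sampled fractional
Brownian motion the rate is at most geometric, whatever the Hurst parameter. He also treated power utility of positive wealth
in a high-frequency model without short sales or borrowing. Long horizon rates have been obtained as well for exponential
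utility in mean-reverting diffusion models \cite{gnr,hr}, and for risk-neutral investors facing negative memory and price
impact \cite{nr}.

The computations in \cite{dr,dz,dol} for exponential utility use that a Gaussian density times the exponential of a quadratic form is
again of Gaussian form. This is of no help for other preferences. Here we treat the power shortfall criteria
of F\"ollmer and Leukert \cite{fl}, a family that runs from the probability of failure to exponential utility.
We show that in every nondegenerate Gaussian market the optimal value is given, up to a factor $C^T$,
by the formula of \cite{dz} with an $\alpha$-permanent in place of the diagonal product. This yields a spectral
criterion for superexponential rates in the stationary case. For a class of mean-reverting autoregressions of possibly infinite order, with
symmetric log-concave noise, we also identify the exponential factor.

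Two lines of work outside finance are related to ours. Anari, Gurvits, Oveis Gharan and Saberi \cite{aggs} approximated the
permanent of a positive semidefinite matrix by a convex program. Lemma \ref{perlemma} below is a version of their theorem for
$\alpha$-permanents, and we borrow their idea of rounding the program with a Gaussian vector. Feldheim, Feldheim and Nitzan \cite{ffn}
proved that $-\log\PP(\xi_1>0,\ldots,\xi_T>0)$ is of order $T\log T$ for a centred stationary Gaussian sequence $\xi$ whose spectral
density vanishes like a power at the origin. Through a doubling strategy this bounds the optimal probability of failure
from above. It gives no control of the size of the losses and no lower bound valid for all strategies.

As in \cite{dr}, prices may be negative, there are no frictions and positions are unrestricted. Our results describe what
memory makes possible in this idealized setting. The rest of this section fixes the model. The theorems are stated in Section 2 and proved in Section 3.

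The market consists of a bank account without interest and a risky asset with real-valued price $X_t$, where $X_0$ is
a constant. Put $\xi_t:=X_t-X_{t-1}$ and $\mathcal{F}_t:=\sigma(\xi_1,\ldots,\xi_t)$. Let $\Phi$ be the set of all real-valued
predictable processes. The gain of $\phi\in\Phi$ is
\[
L_T^\phi:=\sum_{t=1}^T\phi_t\xi_t,\qquad L_0^\phi:=0.
\]
With the convention $x_+^0:=1_{\{x>0\}}$, we study
\begin{equation}\label{vp}
v_p(T):=\inf_{\phi\in\Phi}\E\bigl(1-L_T^\phi\bigr)_+^p\quad(0\leq p<\infty),\qquad
v_\infty(T):=\inf_{\phi\in\Phi}\E e^{-L_T^\phi}.
\end{equation}
Since $\Phi$ is a cone, for $0<p<\infty$ the number $-v_p(T)$ is the maximal expected utility for
$U(x)=-(1-x/p)_+^p$. For $p>1$ these are concave HARA utilities, and they tend to $-e^{-x}$ as $p\to\infty$.
The number $v_1(T)$ is the minimal expected shortfall. By scaling again,
$v_0(T)=\inf_\phi\PP(L_T^\phi\leq0)$ is the minimal probability of failure, so $v_0(T)\leq v_p(T)$ for all $p$.

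\section{Results}

The $\alpha$-permanent of a $T\times T$ matrix (see \cite{vj}, where it is normalized differently) is
\[
\per_\alpha M:=\sum_{\pi}\alpha^{T-\cyc(\pi)}\prod_{t=1}^TM_{t,\pi(t)}.
\]
The sum is over the permutations of $\{1,\ldots,T\}$, and $\cyc(\pi)$ is the number of cycles of $\pi$.
Thus $\per_1$ is the permanent and $\per_0$ is the product of the diagonal entries. From now on
\[
\alpha:=\frac1{\max\{1,\lfloor p\rfloor\}}\quad\text{if }p<\infty,\qquad \alpha:=0\quad\text{if }p=\infty.
\]

\begin{theorem}\label{main}
Let $(\xi_1,\ldots,\xi_T)$ be Gaussian with mean $\mu$ and nonsingular covariance matrix $\Sigma$. Put
$\Lambda:=\Sigma^{-1}$, $b:=\Lambda\mu$ and $M:=\Lambda+\alpha\diag(b_1^2,\ldots,b_T^2)$. For all $p\in[0,\infty]$,
\begin{equation}\label{mainformula}
v_p(T)=c^T\,e^{-\mu^\top\Lambda\mu/2}\sqrt{\frac{\det\Lambda}{\per_\alpha M}}\qquad\text{for some }c\in[1/C,C],
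\end{equation}
where $C$ is an absolute constant, independent of $T$, $p$, $\mu$ and $\Sigma$.
\end{theorem}

For $p=\infty$, \eqref{mainformula} holds with $c=1$ by \cite[Corollary 1.3(I)]{dz}, so only $p<\infty$ needs a proof. For centred
increments and $p<2$ the formula reads $v_p(T)=e^{O(T)}\sqrt{\det\Lambda/\per\Lambda}$.

Next let $\langle\cdot\rangle$ denote the average over $\theta\in[-\pi,\pi]$. We write $x\asymp y$ if $x/y$ lies between two
positive constants.

\begin{theorem}\label{spectral}
Let $\xi$ be a centred stationary Gaussian sequence with $\E\xi_t\xi_{t+j}=\langle e^{ij\theta}f(\theta)\rangle$,
where $\log f$ is integrable.
\begin{enumerate}
\item Let $0\leq p<\infty$. If $\essinf f=0$ then $-\frac1T\log v_p(T)\to\infty$. Otherwise the upper and lower limits of
$-\frac1T\log v_p(T)$ differ by at most an absolute constant from
\[
\frac12\langle\log f\rangle+\frac12\log\Bigl(\langle1/f\rangle+\frac{\alpha}{\essinf f}\Bigr).
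\]
\item If $f(\theta)\asymp|\theta|^{2s}$ on $[-\pi,\pi]$ for some $s>0$ then, uniformly in $T\geq2$ and $p\in[0,\infty]$,
\[
v_p(T)^{-2/T}\asymp\tau_T+\alpha T^{2s},\qquad\text{where}\quad
\tau_T:=\begin{cases}1&\text{if }s<1/2,\\ \log T&\text{if }s=1/2,\\ T^{2s-1}&\text{if }s>1/2.\end{cases}
\]
In particular, $v_p(T)=(T!)^{-s}e^{O(T)}$ for each fixed $p<\infty$.
\end{enumerate}
\end{theorem}

The exponential factor can be found exactly in the following model, which need not be Gaussian. Let
\begin{equation}\label{arinf}
\xi_t=-h-\sum_{j=1}^{t-1}a_j\xi_{t-j}+\varepsilon_t,\qquad a_j\geq0,\qquad a_j\sim Asj^{s-1}\quad(j\to\infty),
\end{equation}
with constants $A,s>0$ and $h\geq0$. The $\varepsilon_t$ are i.i.d.\ with density $e^{-W}$, where $W:\R\to\R$ is even
and convex. (The case $h<0$ reduces to this one on replacing $X$ by $-X$.) We put $a_0:=1$ and
\[
(a*x)_t:=\sum_{j=1}^ta_{t-j}x_j,\qquad V(x):=\sum_{t=1}^TW\bigl(h+(a*x)_t\bigr),\qquad x\in\R^T,
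\]
so that $(\xi_1,\ldots,\xi_T)$ has density $e^{-V}$. For measurable $m>0$ with $\int_0^1(1-r)^sm(r)\dd r<\infty$ define
\[
Km(u):=\int_0^us(u-r)^{s-1}m(r)\dd r,\qquad
\mathcal{J}(m):=\int_0^1\bigl[\log m(u)-W(h+Km(u))\bigr]\dd u,
\]
and let $\Theta:=\sup_m\mathcal{J}(m)$. Finally, set $\kappa_p:=\Gamma(p+1)(e/p)^p$ for $p>0$ and $\kappa_0:=1$.

\begin{theorem}\label{sharp}
In the model \eqref{arinf} the number $\Theta$ is finite, and the following hold for $0\leq p<\infty$.
\begin{enumerate}
\item We have
\begin{equation}\label{sharpformula}
\lim_{T\to\infty}T^s\,v_p(T)^{1/T}=\frac{\kappa_p\,e^{1+\Theta}}{A}.
\end{equation}
\item For $p>0$ this rate is attained by the strategies $\phi_t=-(1-L_{t-1}^\phi)_+/(pm_t)$, $1\leq t\leq T$, where
$(m_1,\ldots,m_T)$ maximizes $\sum_t\log x_t-V(x)$ over $x\in(0,\infty)^T$.
\item If $s=1$ then $e^\Theta=\PP(\varepsilon_1>h)$. In particular, for the process \eqref{ar1} with $\beta<0$ and noise density $e^{-W}$,
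\begin{equation}\label{ar1formula}
v_p(T)=\frac1{T!}\left(\frac{\kappa_p\,\PP(\varepsilon_1>|\beta z|)}{|\beta|}+o(1)\right)^T.
\end{equation}
\end{enumerate}
\end{theorem}

These rates carry over to utility functions without a point of satiation.

\begin{corollary}\label{utilities}
Let $U:\R\to\R$ be continuous and nondecreasing with $U(0)<U(\infty)<\infty$. Put $\ell:=U(\infty)-U$ and
$r_U(T):=U(\infty)-\sup_\phi\E U(L_T^\phi)$.
\begin{enumerate}
\item Assume $\ell(-x)=O(x^p)$ and $\ell(x)=O(x^{-q})$ as $x\to\infty$, for some $p,q>0$. In the setting of
Theorem \ref{spectral}, $-\frac1T\log r_U(T)\to\infty$ if and only if $\essinf f=0$.
\item Assume $\ell(-x)\asymp x^p$ and $\ell(x)=O(e^{-qx})$ as $x\to\infty$, for some $p,q>0$. In the setting of
Theorem \ref{sharp}, \eqref{sharpformula} holds with $r_U$ in place of $v_p$.
\end{enumerate}
\end{corollary}

By Theorem \ref{spectral}, the feature of the memory that matters depends on how large losses are penalized.
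Exponential utility responds to the harmonic mean of the spectral density, and power losses respond to its infimum.
The increments of fractional Brownian motion have $f\asymp|\theta|^{1-2H}$. So for every finite $p$ the decay is at most
geometric when $H\geq1/2$, and $v_p(T)=(T!)^{H-1/2}e^{O(T)}$ when $H<1/2$. Exponential utility does not show this transition.

In \eqref{sharpformula} the memory alone fixes the power of $T!$, and the preferences enter only through $\kappa_p$. The model
\eqref{arinf} includes fractionally integrated noise of any order $d<1$ started at time $0$, for which $h=0$, $s=1-d$ and
$A=1/\Gamma(2-d)$. Its rate is thus $(T!)^{d-1}$ up to exponential factors. The strategy in part 2 is of doubling type, as it enlarges a short position
until the target is reached. In a martingale market no strategy brings $v_p$ below $1$ when $p\geq1$, so the
gain comes from the memory.

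\section{Computations and proofs}

Below, $c$ and $C$ are positive constants which may change from line to line. They are absolute until the end of the
proof of Theorem \ref{main}. The symbol $\preceq$ denotes the positive semidefinite order. For $p<\infty$ we write $k:=1/\alpha$, which is a positive
integer. All our strategies have the form given in the first lemma.

\begin{lemma}\label{productlemma}
Let $0<p<\infty$ and $\psi(x):=(1+x/p)_+^p$. For predictable $\lambda_t$, the strategy
$\phi_t:=-\lambda_t(1-L_{t-1}^\phi)_+/p$ satisfies
\[
\bigl(1-L_T^\phi\bigr)_+^p=\prod_{t=1}^T\psi(\lambda_t\xi_t).
\]
Moreover $\psi(x)\leq e^x$, $\kappa_p\leq4\sqrt k$, and
$\int_\R\psi(\lambda x)e^{-\lambda x}\dd x=\kappa_p/|\lambda|$ for $\lambda\neq0$.
\end{lemma}

\begin{proof}
We have $(1-L_t^\phi)_+=(1-L_{t-1}^\phi)_+(1+\lambda_t\xi_t/p)_+$, which gives the product formula. The substitution $y=p+\lambda x$
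evaluates the integral. As $p\uparrow\infty$, $\psi(x)$ increases to $e^x$. Hence $\kappa_p$ is increasing, and Stirling's bound gives
$\kappa_p\leq\kappa_{k+1}\leq e\sqrt{k+1}\leq4\sqrt k$.
\end{proof}

Next we estimate the $\alpha$-permanent. Let $\gamma$ be Euler's constant.

\begin{lemma}\label{perlemma}
In the setting of Theorem \ref{main} let $p<\infty$. Call $D=\diag(d_1,\ldots,d_T)$ \emph{feasible} if
$\alpha D\preceq\Sigma$ and $0<d_tM_{tt}\leq1$ for all $t$.
\begin{enumerate}
\item[(a)] If $D$ is feasible then $\per_\alpha M\leq(4/e)^T/\det D$.
\item[(b)] If $R\succeq0$ then $\per_\alpha M\geq e^{-\gamma T-\tr(\Sigma R)}\prod_t(M_{tt}+\alpha R_{tt})$.
\item[(c)] There is $R\succeq0$ with $\tr(\Sigma R)\leq T$ such that $d_t:=(M_{tt}+\alpha R_{tt})^{-1}$ defines a feasible $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z^1,\ldots,Z^k$ be independent circular complex Gaussian vectors with $\E Z^j_t\overline{Z^j_u}=\Lambda_{tu}$, and put
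$S_t:=\alpha(b_t^2+\sum_j|Z_t^j|^2)$. By Wick's formula, for $I\subset\{1,\ldots,T\}$,
\[
\E\prod_{t\in I}\sum_{j=1}^k|Z_t^j|^2=\sum_\pi k^{\cyc(\pi)}\prod_{t\in I}\Lambda_{t,\pi(t)},
\]
where $\pi$ runs over the permutations of $I$. Fixed points carry no power of $\alpha$ in the $\alpha$-permanent. So expanding in the
terms $\alpha b_t^2$ gives $\per_\alpha M=\E\prod_tS_t$.

(a) Applying $x\leq(2/e)e^{x/2}$ to each $d_tS_t$, we get
\[
\det D\cdot\per_\alpha M\leq(2/e)^T\exp\Bigl(\frac\alpha2\sum_td_tb_t^2\Bigr)\det\Bigl(I-\frac\alpha2D\Lambda\Bigr)^{-k}.
\]
The eigenvalues of $\alpha D\Lambda$ lie in $[0,1]$, where $(1-x/2)^{-1}\leq2^x$. Since also $e^{1/2}\leq2$, the right-hand side is at most
$(2/e)^T2^{\tr(DM)}\leq(4/e)^T$.

(b) Let $\E'$ refer to the law under which the covariance of $Z^1$ is changed to $\Lambda+R$. Its relative entropy with respect to the original law is
$\tr(\Sigma R)-\log\det(I+\Sigma R)\leq\tr(\Sigma R)$. By Jensen's inequality,
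\[
\log\per_\alpha M\geq\sum_t\E'\log S_t-\tr(\Sigma R).
\]
Under the new law, $S_t/(M_{tt}+\alpha R_{tt})$ is a convex combination of the constant $1$ and standard exponential variables.
The logarithm of a standard exponential variable has mean $-\gamma$, so concavity gives $\E'\log S_t\geq\log(M_{tt}+\alpha R_{tt})-\gamma$.

(c) As $\Sigma$ is positive definite, $\sum_t\log(M_{tt}+\alpha R_{tt})-\tr(\Sigma R)$ attains its maximum on the cone $R\succeq0$.
Differentiating there in the direction $xx^\top$ gives $\alpha x^\top Dx\leq x^\top\Sigma x$. Differentiating in the directions
$\pm R$ gives $\tr(\Sigma R)=\sum_t\alpha d_tR_{tt}\leq T$. Clearly $d_tM_{tt}\leq1$.
\end{proof}

We start the proof of Theorem \ref{main}, with $p<\infty$. Multiplying each $\xi_t$ by a positive constant changes none of $v_p(T)$,
$\mu^\top\Lambda\mu$ and $\det\Lambda/\per_\alpha M$. We may therefore assume
\[
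\Lambda_{tt}=1,\qquad 1\leq t\leq T.
\]
Fix $R$ and $D$ as in Lemma \ref{perlemma}(c). Parts (a) and (b) give
$e^{-(1+\gamma)T}\leq\det D\cdot\per_\alpha M\leq(4/e)^T$. The density of $(\xi_1,\ldots,\xi_T)$ is
\[
g(x)=g(0)e^{-x^\top\Lambda x/2+b^\top x},\qquad g(0)=(2\pi)^{-T/2}\sqrt{\det\Lambda}\,e^{-\mu^\top\Lambda\mu/2}.
\]
So it remains to compare $v_p(T)$ with $g(0)\sqrt{\det D}$, which is done in the next two lemmas.

\begin{lemma}\label{lowerlemma}
We have $v_p(T)\geq C^{-T}g(0)\sqrt{\det D}$.
\end{lemma}

\begin{proof}
Let $Q$ be the uniform law on the box $B:=\{x:|x_t|\leq\sqrt{d_t}/2\text{ for all }t\}$, which has volume $\sqrt{\det D}$.
Under $Q$ the increments are independent and symmetric. Fix $\phi\in\Phi$.

First let $p<2$, so $\alpha=1$. Feasibility gives $\Lambda\preceq D^{-1}$ and $d_tb_t^2\leq1$. Hence $x^\top\Lambda x\leq T/4$
and $|b^\top x|\leq T/2$ on $B$. Since $Q(\phi_t\xi_t\leq0\text{ for all }t)\geq2^{-T}$,
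\[
\E(1-L_T^\phi)_+^p\geq\PP(L_T^\phi\leq0)\geq2^{-T}e^{-5T/8}g(0)\sqrt{\det D}.
\]

Now let $p\geq2$. Applying Jensen's inequality to one coordinate at a time shows $\E_Q(1-L_T^\phi)_+\geq1$. Let $F:=\mathrm{d}Q/\mathrm{d}\PP$.
By H\"older's inequality and $1/(p-1)\leq2\alpha$,
\[
\E(1-L_T^\phi)_+^p\geq\bigl(\E_QF^{1/(p-1)}\bigr)^{-(p-1)}\geq\bigl(\E_QF^{2\alpha}\bigr)^{-1/(2\alpha)}
=g(0)\sqrt{\det D}\,\Bigl(\E_Qe^{\alpha\xi^\top\Lambda\xi-2\alpha b^\top\xi}\Bigr)^{-1/(2\alpha)}.
\]
If $Y$ is $N(0,\Lambda)$ then $e^{\alpha x^\top\Lambda x}=\E e^{\sqrt{2\alpha}\,Y^\top x}$. Also $\E_Qe^{y\xi_t}\leq e^{d_ty^2/24}$ for $y\in\R$.
Therefore
\begin{align*}
\E_Qe^{\alpha\xi^\top\Lambda\xi-2\alpha b^\top\xi}
&\leq\E\exp\Bigl(\sum_t\frac{d_t}{24}\bigl(\sqrt{2\alpha}\,Y_t-2\alpha b_t\bigr)^2\Bigr)
\leq\E\exp\Bigl(\frac\alpha6\sum_td_tY_t^2+\frac{\alpha^2}3\sum_td_tb_t^2\Bigr)\\
&=\det\Bigl(I-\frac\alpha3D\Lambda\Bigr)^{-1/2}\exp\Bigl(\frac{\alpha^2}3\sum_td_tb_t^2\Bigr)
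\leq e^{\alpha\tr(DM)/3}\leq e^{\alpha T/3},
\end{align*}
where we used $(1-x/3)^{-1/2}\leq e^{x/3}$ on $[0,1]$. Thus $v_p(T)\geq e^{-T/6}g(0)\sqrt{\det D}$.
\end{proof}

For the converse we need a strategy. Its $\lambda_t$ will be the sum of a deterministic term and a feedback term, and
the difficulty is that on some paths the two cancel. We therefore compute the feedback from slightly shifted increments. The shift makes each such cancellation
produce a small factor in the estimate of the density.

\begin{lemma}\label{upperlemma}
We have $v_p(T)\leq C^Tg(0)\sqrt{\det D}$.
\end{lemma}

\begin{proof}
Since $v_0\leq v_1$, we may assume $p>0$. Put $G:=(\Sigma+\alpha I)^{-1}=\Lambda(I+\alpha\Lambda)^{-1}$. Then $G\preceq\Lambda$ and
$G\preceq\alpha^{-1}I$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Gtt}
1=(\Lambda_{tt})^2\leq G_{tt}\,\bigl(\Lambda(I+\alpha\Lambda)\bigr)_{tt}=G_{tt}\bigl(1+\alpha(\Lambda^2)_{tt}\bigr).
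\end{equation}
For $x\in\R^T$ define recursively
\[
w_t:=\sum_{j<t}G_{tj}y_j,\qquad y_t:=x_t+\sqrt\alpha\,\sgn w_t .
\]
Note that $w_t$ depends only on $x_1,\ldots,x_{t-1}$. As $|y-x|^2\leq\alpha T$,
\[
\sum_t\bigl(G_{tt}y_t^2+2w_tx_t+2\sqrt\alpha\,|w_t|\bigr)=y^\top Gy\leq2x^\top Gx+2(y-x)^\top G(y-x)\leq2x^\top\Lambda x+2T.
\]
Let $u\in\R^T$ be a vector to be chosen later. We bound one half of $x^\top\Lambda x/2$ from below by the last display, and the other half by
$x^\top\Lambda x/4\geq u^\top x-u^\top\Sigma u$. With $\lambda_t:=u_t-b_t+w_t/4$ this gives
\begin{equation}\label{densitybound}
g(x)\leq g(0)\,e^{u^\top\Sigma u+T/4}\prod_{t=1}^T\exp\Bigl(-\lambda_tx_t-\frac{G_{tt}y_t^2}8-\frac{\sqrt\alpha\,|w_t|}4\Bigr).
\end{equation}
We use the strategy of Lemma \ref{productlemma} with these predictable $\lambda_t$. For fixed $x_1,\ldots,x_{t-1}$, let $I_t$ be the
integral over $x_t\in\R$ of $\psi(\lambda_tx_t)$ times the $t$th factor in \eqref{densitybound}. By that lemma,
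\[
I_t\leq e^{-\sqrt\alpha|w_t|/4}\min\Bigl\{\sqrt{8\pi/G_{tt}},\ \frac4{\sqrt\alpha\,|\lambda_t|}\Bigr\}.
\]
Put $z_t:=\sqrt\alpha\,|u_t-b_t|$. If $|w_t|\leq2|u_t-b_t|$ then $\sqrt\alpha\,|\lambda_t|\geq z_t/2$, and otherwise
$\sqrt\alpha\,|w_t|/4\geq z_t/2$. Hence, whatever $x_1,\ldots,x_{t-1}$ are,
\begin{equation}\label{It}
I_t\leq\sqrt{8\pi/G_{tt}}\qquad\text{and}\qquad I_t\leq\max\Bigl\{\frac8{z_t},\ \sqrt{8\pi/G_{tt}}\,e^{-z_t/2}\Bigr\}.
\end{equation}

To find a good $u$, draw it from the law $N(0,R+\Lambda^2)$ and write $\E_u$ for the corresponding expectation. Then
$\E_u[u^\top\Sigma u]=\tr(\Sigma R)+\tr\Lambda\leq2T$. Put $N_t:=(1+\E_uz_t^2)^{1/2}$ and $\zeta_t:=z_t/(\E_uz_t^2)^{1/2}$. By \eqref{Gtt},
\[
N_t^2=1+\alpha b_t^2+\alpha R_{tt}+\alpha(\Lambda^2)_{tt}\geq\max\{1/d_t,\,1/G_{tt}\}.
\]
If $N_t^2\leq2$, the first bound in \eqref{It} gives $I_t\leq C/N_t$. If $N_t^2>2$ then $z_t\geq\zeta_tN_t/\sqrt2$, and we use
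the second bound together with $e^{-z/2}\leq8/z^2$. In both cases
\[
I_t\leq\frac C{N_t}\max\{1,\zeta_t^{-2}\}\leq C\sqrt{d_t}\,\max\{1,\zeta_t^{-2}\}.
\]
Integrating over $x_T,\ldots,x_1$ in this order, we obtain
\begin{equation}\label{beforechoice}
v_p(T)\leq C^Tg(0)\sqrt{\det D}\,\exp\Bigl(u^\top\Sigma u+\sum_t\log\max\{1,\zeta_t^{-2}\}\Bigr).
\end{equation}
Each $\zeta_t$ is the modulus of a nondegenerate Gaussian variable with second moment $1$. Either the variance or the squared mean of such a variable is at least
$1/2$, so its density on $[-1/2,1/2]$ is bounded by an absolute constant. Thus $\E_u\log\max\{1,\zeta_t^{-2}\}\leq C$. The exponent in
\eqref{beforechoice} has mean at most $CT$, so it is at most $CT$ for some $u$.
\end{proof}

This proves Theorem \ref{main}. We now apply it to stationary increments.

\begin{proof}[Proof of Theorem \ref{spectral}]
We use two classical facts, see \cite{gs}. Szeg\H{o}'s theorem states that $(\det\Sigma)^{1/T}\to e^{\langle\log f\rangle}$.
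Kolmogorov's formula states that, in the two-sided sequence, the conditional variance of $\xi_0$ given all $\xi_j$, $j\neq0$, is $1/\langle1/f\rangle$.
Now $1/\Lambda_{tt}$ is the conditional variance of $\xi_t$ given the other increments up to time $T$. It follows that
\begin{equation}\label{kolmogorov}
1/\langle f\rangle\leq\Lambda_{tt}\leq\langle1/f\rangle,
\end{equation}
and that $\Lambda_{tt}\to\langle1/f\rangle$ as $\min\{t,T-t\}\to\infty$. So $(\prod_t\Lambda_{tt})^{1/T}\to\langle1/f\rangle$, as in \cite{dol}.

Put $P_T:=(\per_\alpha\Lambda)^{1/T}$. By Theorem \ref{main}, $v_p(T)^{-2/T}\asymp(\det\Sigma)^{1/T}P_T$ with absolute constants.
Let $\sigma_{\min}$ be the least eigenvalue of $\Sigma$. Lemma \ref{perlemma}(a), applied to a multiple of the identity, gives
\begin{equation}\label{Pupper}
P_T\leq\frac4e\Bigl(\max_t\Lambda_{tt}+\frac\alpha{\sigma_{\min}}\Bigr).
\end{equation}
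Lemma \ref{perlemma}(b) gives, for every $R\succeq0$,
\begin{equation}\label{Plower}
P_T\geq e^{-\gamma}\max\Bigl\{\Bigl(\prod_t\Lambda_{tt}\Bigr)^{1/T},\ \alpha e^{-\tr(\Sigma R)/T}\Bigl(\prod_tR_{tt}\Bigr)^{1/T}\Bigr\}.
\end{equation}
Both inequalities hold trivially for $\alpha=0$, too.

For part 1, we have $\sigma_{\min}\geq\essinf f$, so \eqref{kolmogorov} and \eqref{Pupper} give the required upper bound on $P_T$. The Fej\'er means
$f_T(\theta):=T^{-1}\sum_{i,j}\Sigma_{ij}\cos((i-j)\theta)$ are positive and converge to $f(\theta)$ for almost every $\theta$. The matrix
$R_{ij}:=\cos((i-j)\theta)/f_T(\theta)$ is positive semidefinite and has $\tr(\Sigma R)=T$. Taking the essential supremum over $\theta$, \eqref{Plower} yields
\[
\liminf_{T\to\infty}P_T\geq e^{-1-\gamma}\max\Bigl\{\langle1/f\rangle,\ \frac\alpha{\essinf f}\Bigr\}.
\]
This proves part 1, including the case $\essinf f=0$.

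In part 2 the constants may depend on $f$. For $u\in\R^T$ put $\hat u(\theta):=\sum_tu_te^{it\theta}$, so that
$u^\top\Sigma u=\langle f|\hat u|^2\rangle$. If $|u|=1$ then $|\hat u|^2\leq T$, so the set $\{|\theta|\leq\pi/(2T)\}$ contributes at most $1/2$ to
$\langle|\hat u|^2\rangle=1$. Hence $\sigma_{\min}\geq cT^{-2s}$ and $\Sigma\succeq c(\Sigma+T^{-2s}I)$. Applying \eqref{kolmogorov} to the spectral
density $f+T^{-2s}$, we get
\[
\Lambda_{tt}\leq C\bigl\langle1/(f+T^{-2s})\bigr\rangle\leq C\tau_T .
\]
By \eqref{Pupper}, $P_T\leq C(\tau_T+\alpha T^{2s})$.

For the converse take an integer $n\geq s$, let $\chi(r):=(r(1-r))_+^{n+1}$ and put $u_t:=T^s\chi(t/(T+1))$, $t\in\mathbb{Z}$. This sequence vanishes outside $\{1,\ldots,T\}$, and its
$n$th differences are $O(T^{s-n})$. We have $|\theta|^{2s}\leq CT^{-2s}(1+T^{2n}|1-e^{i\theta}|^{2n})$, so Parseval's identity gives
$u^\top\Sigma u\leq CT$. The geometric mean of $u_1^2,\ldots,u_T^2$ is at least $cT^{2s}$. Taking $R=uu^\top$ in \eqref{Plower} gives
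$P_T\geq c\alpha T^{2s}$.

It remains to show that $(\prod_t\Lambda_{tt})^{1/T}\geq c\tau_T$. For $s<1/2$ this is contained in \eqref{kolmogorov}. For $s>1/2$ it follows from
the inequality $\Lambda_{tt}\geq u_t^2/u^\top\Sigma u$ with the $u$ just used. For $s=1/2$ fix $t$, let $N:=\min\{t,T+1-t\}$, and apply the same inequality to
\[
u_j:=\sum_{l\geq0:\,2^l\leq N}\bigl(1-2^{-l}|j-t|\bigr)_+ .
\]
The Fourier transform of the $l$th term has modulus at most $\min\{2^l,\pi^22^{-l}\theta^{-2}\}$. So $|\hat u|\leq C\min\{N,1/|\theta|\}$ and
$u^\top\Sigma u\leq C(1+\log N)$. As $u_t=1+\lfloor\log_2N\rfloor$, we get $\Lambda_{tt}\geq c(1+\log N)$, and the geometric mean of these bounds over $t$ is at least $c\log T$.
\end{proof}

We turn to Theorem \ref{sharp}. Confining each increment to an interval, as in Lemma \ref{lowerlemma}, loses an exponential factor.
To avoid this we confine the price itself to a strip during long blocks of time. The next lemma supplies the constant.

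\begin{lemma}\label{striplemma}
For $0\leq p<\infty$ let
\[
J_n:=\inf\int_{[-1,1]^n}\Bigl(1-\sum_{t=1}^n\phi_t\cdot(y_t-y_{t-1})\Bigr)_+^p\dd y_1\cdots\mathrm{d}y_n,
\]
where $y_0=0$ and the infimum is over Borel functions $\phi_t$ of $y_1,\ldots,y_{t-1}$. Then
$\liminf_{n\to\infty}nJ_n^{1/n}\geq e\kappa_p$.
\end{lemma}

\begin{proof}
For $N\geq1$ put
\[
\kappa(N):=\inf_{|\vartheta|\leq1,\ \lambda\in\R}\int_{-N}^N(1+\lambda w)_+^pe^{-\vartheta w}\dd w .
\]
This is nondecreasing in $N$, and we claim that its limit is at least $\kappa_p$. For $p=0$ we have $\kappa(N)\geq1-e^{-N}$. Let $p>0$ and
suppose the limit is finite. The integral over $[-1,1]$ tends to infinity with $|\lambda|$, uniformly in $\vartheta$, so minimizers exist and stay bounded as $N\to\infty$.
For a limit point $(\vartheta,\lambda)$ of the minimizers, Fatou's lemma gives
\[
\lim_{N\to\infty}\kappa(N)\geq\int_\R(1+\lambda w)_+^pe^{-\vartheta w}\dd w.
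\]
This integral is infinite unless $\vartheta\lambda>0$. In that case it equals $\Gamma(p+1)e^rr^{-p}/|\vartheta|$ with $r=\vartheta/\lambda$. Since $e^rr^{-p}$ is smallest at $r=p$,
the claim follows.

Fix $\eta\in(0,1)$ and $N$ with $\kappa(N)\geq(1-\eta)\kappa_p$. Let $\rho(y):=\sqrt{1+\eta^2}-\sqrt{y^2+\eta^2}$. On $[-1,1]$ we have
\[
0\leq\rho(y)\leq1-|y|,\qquad|\rho'|\leq1,\qquad|\rho''|\leq1/\eta,\qquad\rho(0)\geq1-\eta .
\]
If $|x|<1$ and $|w|\leq N<j$, then $y:=x+\rho(x)w/j$ lies in $(-1,1)$ and $\rho(y)/\rho(x)=1+\rho'(x)w/j+O(j^{-2})$, uniformly in $x$ and $w$.
So there is an integer $j_0>N$ such that $\rho(y)^j\geq(1-\eta)\rho(x)^je^{\rho'(x)w}$ for all $j\geq j_0$. Changing variables from $y$ to $w$, we get
\begin{equation}\label{onestep}
\int_{-1}^1\bigl(S-\varphi\cdot(y-x)\bigr)_+^p\rho(y)^j\dd y\geq S_+^p\,\frac{(1-\eta)^2\kappa_p}{j}\,\rho(x)^{j+1}
\end{equation}
for all $j\geq j_0$, $|x|\leq1$ and $S,\varphi\in\R$. Indeed, this is trivial if $S\leq0$ or $|x|=1$, and otherwise we can divide by $S^p$.

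Insert the factor $\rho(y_n)^{j_0}\leq1$ into the integral defining $J_n$ and apply \eqref{onestep} to $y_n,\ldots,y_1$ in turn. This gives
\[
J_n\geq\bigl((1-\eta)^2\kappa_p\bigr)^n\rho(0)^{j_0+n}\frac{(j_0-1)!}{(j_0+n-1)!}.
\]
By Stirling's formula, $\liminf nJ_n^{1/n}\geq(1-\eta)^3e\kappa_p$, and $\eta$ was arbitrary.
\end{proof}

From now on we work in the model \eqref{arinf}, and constants may depend on it. The function $W$ is continuous, nondecreasing on $[0,\infty)$,
and satisfies $W(x)\geq c|x|-C$. The assumption on $a_j$ implies
\begin{equation}\label{afacts}
\sup_{0\leq u\leq1}\Bigl|\frac1{AT^s}\sum_{0\leq j\leq uT}a_j-u^s\Bigr|\to0,\qquad\sum_{j<T}|a_{j+1}-a_j|=o(T^s).
\end{equation}

\begin{lemma}\label{thetalemma}
The number $\Theta$ is finite and equals the supremum of $\mathcal{J}$ over positive continuous functions on $[0,1]$. If $s=1$ then
$e^\Theta=\PP(\varepsilon_1>h)$.
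\end{lemma}

\begin{proof}
Put $I:=\int_0^1(1-r)^sm(r)\dd r=\int_0^1Km$. By Jensen's inequality, $\int_0^1\log m\leq\log I+s$. So $\mathcal{J}(m)\leq\log I+s-cI+C$, which is bounded
above. Also $\mathcal{J}(1)$ is finite.

Let $\mathcal{J}(m)>-\infty$. As $\mathcal{J}$ is concave, replacing $m$ by $(1-\eta)m+\eta$ loses arbitrarily little for small $\eta>0$.
So we may assume that $m$ is bounded away from $0$. Replacing it by $\min\{m,N\}$ with large $N$ again loses arbitrarily little, by monotone convergence.
Finally, a function between two positive constants is an almost everywhere limit of continuous functions with the same bounds, and dominated convergence applies.

If $s=1$ then $(Km)'=m$, and Jensen's inequality gives
\[
\mathcal{J}(m)\leq\log\int_0^1m\,e^{-W(h+Km)}\leq\log\PP(\varepsilon_1>h).
\]
Equality holds when $Km$ is defined by $\PP(h<\varepsilon_1\leq h+Km(u))=u\,\PP(\varepsilon_1>h)$. For this choice $I<\infty$, because $\varepsilon_1$ is integrable.
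\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
We first prove the lower bound in \eqref{sharpformula}. Fix a positive continuous $m$ on $[0,1]$ and an integer $n$, and let $T$ run through the multiples of $n$.
Split $\{1,\ldots,T\}$ into consecutive blocks $B_1,\ldots,B_{T/n}$ of length $n$, and put
\[
r_i:=\frac{n\,m(in/T)}{AT^s},\qquad
E:=\Bigl\{x\in\R^T:\ \Bigl|\sum_{j\in B_i,\,j\leq t}x_j\Bigr|\leq r_i\text{ for all }i\text{ and all }t\in B_i\Bigr\}.
\]
Let $x\in E$ and $1\leq t\leq T$. For $j\in B_i$ we have $|x_j|\leq2r_i=O(T^{-s})$. So the block containing $t$ contributes $O(T^{-s})$ to $(a*x)_t$.
For an earlier block $B_i$, let $\bar a_i$ and $\omega_i$ be the mean and the oscillation of $j\mapsto a_{t-j}$ on $B_i$. Then
\[
\Bigl|\sum_{j\in B_i}a_{t-j}x_j\Bigr|\leq\bar a_ir_i+2nr_i\omega_i .
\]
By \eqref{afacts}, $\sum_i\omega_i=o(T^s)$. Using the uniform continuity of $m$ and then \eqref{afacts} again, we get
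\[
|(a*x)_t|\leq\frac1{AT^s}\sum_{j=1}^ta_{t-j}m(j/T)+o(1)=Km(t/T)+o(1),
\]
uniformly in $t$ and $x\in E$. Consequently $\sup_EV\leq T\int_0^1W(h+Km)+o(T)$.

Let $\phi\in\Phi$. The set $E$ is a product over the blocks. In the block $B_i$ we take the partial sums divided by $r_i$ as new variables. Integrating block by block, starting from the last one, and using
homogeneity in the current value of $1-L^\phi$, we find
\[
\int_E(1-L_T^\phi)_+^p\dd x\geq\prod_{i=1}^{T/n}r_i^nJ_n .
\]
The density of the increments is $e^{-V}$, so the last two estimates give
\[
\liminf_{T\to\infty}AT^sv_p(T)^{1/T}\geq nJ_n^{1/n}e^{\mathcal{J}(m)}
\]
along the multiples of $n$. The investor may stop trading at any time, so $v_p(T)\geq v_p(n\lceil T/n\rceil)$, and the bound holds along all $T$.
By Lemmas \ref{striplemma} and \ref{thetalemma}, the lower limit is at least $\kappa_pe^{1+\Theta}$.

Now we prove the upper bound. As $v_0\leq v_p$ and $\kappa_p\to1$ when $p\downarrow0$, we may assume $p>0$. On $(0,\infty)^T$ we have $(a*x)_t\geq x_t$. So the strictly concave function
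$\sum_t\log x_t-V(x)$ has a unique maximizer $m=(m_1,\ldots,m_T)$ there. The first order condition says that $\lambda:=(1/m_1,\ldots,1/m_T)$ is a subgradient of the convex function $V$ at $m$, that is,
\[
V(x)\geq V(m)+\lambda^\top x-T,\qquad x\in\R^T.
\]
By Lemma \ref{productlemma}, the strategy $\phi$ of part 2 satisfies
\begin{equation}\label{tangent}
\E(1-L_T^\phi)_+^p\leq e^{T-V(m)}\prod_{t=1}^T\int_\R\psi(\lambda_tx)e^{-\lambda_tx}\dd x=\Bigl(\frac{\kappa_pe^{1+\Theta_T}}{AT^s}\Bigr)^T,
\end{equation}
where
\[
\Theta_T:=\int_0^1\bigl[\log\bar m_T-W(h+Y_T)\bigr],\qquad\bar m_T(r):=AT^sm_{\lceil rT\rceil},\qquad Y_T(r):=(a*m)_{\lceil rT\rceil}.
\]
It remains to show that $\limsup\Theta_T\leq\Theta$.

Comparing $m$ with the vector whose entries all equal $1/(AT^s)$ gives $\Theta_T\geq-C$. Put $I_T:=\int_0^1(1-r)^s\bar m_T(r)\dd r$.
Since $a_0+\cdots+a_{l-1}\geq cl^s$ for all $l\geq1$,
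\[
\int_0^1Y_T=\frac1T\sum_{j=1}^T(a_0+\cdots+a_{T-j})m_j\geq cI_T .
\]
As in Lemma \ref{thetalemma}, $\Theta_T\leq\log I_T+s-cI_T+C$. Thus $I_T$ stays between two positive constants. Pass to a subsequence along which
$\Theta_T$ tends to its upper limit, $I_T\to I$, and the probability measures $I_T^{-1}(1-r)^s\bar m_T(r)\dd r$ converge weakly on $[0,1]$. Write the absolutely
continuous part of their limit as $I^{-1}(1-r)^s\bar m(r)\dd r$. The relative entropy of Lebesgue measure on $[0,1]$ with respect to a probability measure $\nu$ equals $-\int_0^1\log(\mathrm{d}\nu_{\mathrm{ac}}/\mathrm{d}r)\dd r$. It is weakly lower
semicontinuous in $\nu$, see \cite[Lemma 1.4.3]{de}. Hence
\begin{equation}\label{usc}
-C\leq\limsup\int_0^1\log\bar m_T\leq\int_0^1\log\bar m .
\end{equation}
In particular, $\bar m>0$ almost everywhere, so $\mathcal{J}(\bar m)\leq\Theta$.

Let $\Delta=[u_1,u_2]\subset[0,1]$. Exchanging the order of summation gives $\int_\Delta Y_T=\int_0^1\bar m_T\,q_T$, where, with $j=\lceil rT\rceil$,
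\[
q_T(r):=\frac1{AT^s}\sum_{t=j}^Ta_{t-j}\,T\,\Bigl|\Delta\cap\Bigl(\frac{t-1}T,\frac tT\Bigr]\Bigr|\geq0 .
\]
By \eqref{afacts}, $q_T(r)$ converges uniformly to $q(r):=(u_2-r)_+^s-(u_1-r)_+^s$. Multiply $q_T$ by a continuous function with values in $[0,1]$ that vanishes near $r=1$,
apply the weak convergence, and then let this function increase to $1$ on $[0,1)$. We obtain
\[
\liminf\int_\Delta Y_T\geq\int_0^1\bar m\,q=\int_\Delta K\bar m .
\]
Jensen's inequality on each dyadic interval $\Delta$ of a fixed length now gives
\[
\liminf\int_0^1W(h+Y_T)\geq\sum_\Delta|\Delta|\,W\Bigl(h+\frac1{|\Delta|}\int_\Delta K\bar m\Bigr).
\]
Let the length tend to $0$. By Lebesgue's differentiation theorem and Fatou's lemma, the left-hand side is at least $\int_0^1W(h+K\bar m)$.
Together with \eqref{usc} this shows $\limsup\Theta_T\leq\mathcal{J}(\bar m)\leq\Theta$. In view of \eqref{tangent}, parts 1 and 2 are proved.

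The first claim of part 3 is in Lemma \ref{thetalemma}. For the second, \eqref{ar1} can be written as
$\xi_t=\beta z+\beta\sum_{j<t}\xi_j+\varepsilon_t$. If $\beta<0$ then, after replacing $X$ by $-X$ if necessary, this is \eqref{arinf} with $h=|\beta z|$, $s=1$ and
$a_j=A=|\beta|$ for $j\geq1$. Now \eqref{ar1formula} follows from \eqref{sharpformula} and Stirling's formula.
\end{proof}

\begin{proof}[Proof of Corollary \ref{utilities}]
In both parts, $\ell(x)\leq\ell(N)+C(2N-x)_+^p$ for all $x\in\R$ and $N\geq1$. Since $\Phi$ is a cone,
\[
r_U(T)\leq\ell(N)+CN^pv_p(T).
\]
In part 1 take $N=v_p(T)^{-1/(p+q)}$. As $\ell\geq\ell(0)>0$ on $(-\infty,0]$, we get
\[
\ell(0)\,v_0(T)\leq r_U(T)\leq Cv_p(T)^{q/(p+q)},
\]
and Theorem \ref{spectral} applies. In part 2 take $N=1+|\log v_p(T)|/q$. By continuity, $\ell(\delta)>0$ for some $\delta>0$, and then
$\ell(x)\geq c(1-x/\delta)_+^p$ for all $x$. Hence
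\[
c\,v_p(T)\leq r_U(T)\leq C\,v_p(T)\bigl(1+|\log v_p(T)|\bigr)^p .
\]
By Theorem \ref{sharp}, $|\log v_p(T)|=O(T\log T)$, so $(r_U(T)/v_p(T))^{1/T}\to1$.
\end{proof}

\end{document}
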